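# The Decidability of Approximate Satisfiability Checking for Symbolic Automata with Quantified Cardinalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We close symbolic finite automata with cardinality constraints under Boolean operations, quantification over words, and quantification over parameters in the counted predicates. Satisfiability is then undecidable, so we allow each cardinality inequality an error $\delta n$ on words of length $n$, while automata constraints stay exact. For an element structure with at least two elements and a decidable first-order theory, we prove that the approximate problem is decidable if and only if the structure is NIP, that is, all its definable families have finite VC dimension. If words are replaced by a minor-closed class of graphs of unbounded size, and automata by monadic second-order formulae, the problem is decidable if and only if the structure is NIP and the class has bounded pathwidth.

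## 1 Introduction

A symbolic finite automaton (SFA) reads words over the domain of a possibly infinite structure and tests each letter with a formula [10]. Bès [6] related these automata to the generalised powers of Feferman and Vaught [14]. A question about an SFA therefore splits into a question about the elements and a question about the indices.

Raya [21] used this splitting for SFAs with linear constraints on the sizes of sets $\{i \mid \varphi(d(i))\}$. He obtained an NP bound for satisfiability when the existential theory of the elements is in NP. He proposed two continuations: other kinds of symbolic automata, and free variables in $\varphi$. Hague, Jeż and Lin [17] treat such variables, called parameters, when they are quantified existentially. Many specifications need universal quantifiers too. Refuting an inclusion of projected languages requires one over words, and saying that two words have the same distribution of letters requires one over parameters.

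Exact answers are then out of reach. Monadic second-order logic (MSO) with equicardinality is undecidable on finite linear orders [7, 19], and the decidable fragments in [18, 19] restrict how counted sets are quantified. The closest positive result is due to Colcombet and Daviaud [8], who compare distance automata approximately (see also [11]). In logical terms, their problem has a finite alphabet and one quantifier alternation. Dreier, Ganian and Hamm [13] approximate second-order queries with cardinalities, but on a given graph.

Our **main contribution** is a classification of when the fully quantified logic can be decided approximately, in the style of $\delta$-decidability [15]. Cardinality inequalities may be missed by $\delta n$, where $n$ is the number of indices. Constraints on the index structure are exact and contain no parameters. Assume that the element structure has a decidable theory and at least two elements. Theorem 1 gives one condition for each side of the Feferman-Vaught decomposition.

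- **Elements.** On words, the problem is decidable exactly when the element structure is NIP. So this dividing line of model theory is also the boundary of decidability for quantified parameters.
- **Indices.** On a minor-closed class of graphs of unbounded size, the problem is decidable exactly when, in addition, the class has bounded pathwidth. For MSO without cardinalities the boundary is treewidth [23]. In particular, the positive result fails for symbolic tree automata.

The positive result rests on two exchanges of quantifiers, each with error $\varepsilon n$. The first separates elements from indices in the presence of quantified parameters. The second turns a maximum of minima over labellings of a word into a minimum of maxima.

**Organisation of the paper.** Section 2 defines the logic and states the classification. Section 3 reduces the logic to the theory of the indices. Section 4 gives the decision procedure for that theory, using a lemma proved in Section 5. Section 6 proves the two undecidability results, and Section 7 concludes.

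## 2 Symbolic Automata with Quantified Cardinalities

Throughout, $\mathcal M$ is a structure with domain $\mathcal D$, with $|\mathcal D|\ge2$ and with a decidable first-order theory. An *index structure* $G$ is a finite linear order or graph with universe $[n]=\{1,\dots,n\}$, where $n\ge1$.

*Array variables* $d,e$ range over $\mathcal D^n$, and *parameters* $x$ range over $\mathcal D$. We use the same symbols for tuples. A tuple of arrays is viewed as an array of tuples, whose entries are its *letters*. A first-order formula $\varphi$ gives the set interpretation
$$\llbracket\varphi(d,x)\rrbracket=\{i\in[n]\mid \mathcal M\models\varphi(d(i),x)\}.$$

**Definition 1.** Formulae are built with $\land,\lor,\exists d,\forall d,\exists x,\forall x$ from two kinds of atoms:

1. *structural atoms* $\alpha(\llbracket\chi_1(d)\rrbracket,\dots,\llbracket\chi_k(d)\rrbracket)$, where $\alpha$ is an MSO formula about $G$ and the $\chi_j$ have no parameters;
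2. *cardinality atoms* $\sum_j c_j\,|\llbracket\varphi_j(d,x)\rrbracket|\ge c$, with integers $c_j,c$.

Both kinds of atoms are closed under negation, and hence so are formulae. We write $n$ for $|\llbracket\top\rrbracket|$. A set variable abbreviates $\llbracket d=e\rrbracket$ for fresh arrays $d,e$. On linear orders, structural atoms are exactly SFAs with first-order guards [6, Proposition 3.4].

Parameters have to be excluded from structural atoms. For infinite $\mathcal D$, the condition $\llbracket d=x\land e=y\rrbracket\neq\emptyset$ defines an arbitrary non-empty finite binary relation, and Trakhtenbrot's theorem [27] then gives undecidability without any cardinalities.

**Example 1.** The SFAs with cardinalities of [21] are expressible without quantifiers or parameters, since inclusion and divisibility constraints are regular. Over the ordered reals, the formula
$$\forall x.\ |\llbracket d\le x\rrbracket|=|\llbracket e\le x\rrbracket|$$
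says that $e$ is a permutation of $d$. One can thus ask whether some word accepted by one SFA has no permutation accepted by another.

**Definition 2.** For rational $0<\delta<1$, the formula $F^\delta$ results from $F$ by replacing $\ge c$ with $\ge c-\delta n$ in every cardinality atom. An algorithm decides *approximate satisfiability* over a class $\mathcal C$ of index structures if it halts on every sentence $F$ and every $\delta$, and

- accepts whenever $F$ holds for some $G\in\mathcal C$;
- rejects whenever $F^\delta$ holds for no $G\in\mathcal C$.

We measure truth by a *margin* $\operatorname{mg}(F)\in\{-n,\dots,n\}$. A structural atom has margin $n$ if it is true and $-n$ otherwise. For a cardinality atom, the margin is the left side minus the right side, truncated to $[-n,n]$. The operations $\land,\forall$ take minima, and $\lor,\exists$ take maxima.

Then $F$ holds iff $\operatorname{mg}(F)\ge0$, and $F^\delta$ holds iff $\operatorname{mg}(F)\ge-\delta n$. Put
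$$\operatorname{val}(F)=\sup_{G\in\mathcal C}\operatorname{mg}(F)/n.$$
To decide approximate satisfiability, it suffices to compute $\operatorname{val}(F)$ within $\delta/4$ and compare the result with $-\delta/2$.

**Definition 3.** A family of sets *shatters* $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. Its *VC dimension* is the supremum of the sizes of the finite sets it shatters. The structure $\mathcal M$ is *NIP* if, for every formula $\varphi(u,x)$, the family of sets $\{u\mid\mathcal M\models\varphi(u,b)\}$, with $b$ varying, has finite VC dimension.

**Example 2.** Presburger arithmetic, the real field and all finite structures are NIP [25]. Skolem arithmetic and Büchi arithmetic are decidable but not NIP, as witnessed by divisibility and by the bit predicate respectively.

**Theorem 1.** *Let $\mathcal M$ have at least two elements and a decidable first-order theory. Let $\mathcal C$ be the class of finite linear orders, or a minor-closed class of finite graphs of unbounded size. Call $\mathcal C$ narrow if it is the class of linear orders or has bounded pathwidth.*

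1. *If $\mathcal M$ is NIP and $\mathcal C$ is narrow, then $\operatorname{val}(F)$ is computable to any given precision, and approximate satisfiability is decidable. For sentences without parameters, NIP is not needed.*
2. *If $\mathcal M$ is not NIP or $\mathcal C$ is not narrow, then approximate satisfiability is undecidable for every fixed rational $0<\delta<1$.*

## 3 Feferman-Vaught Decomposition with Parameters

An *index formula* has set variables in place of arrays and does not mention $\mathcal M$. Its atoms are MSO formulae and linear inequalities on the sizes of Boolean combinations of set variables. Margins are defined as before.

**Theorem 2.** *Suppose that $\mathcal M$ is NIP, or that the sentence $F$ has no parameters. From $F$ and a rational $\varepsilon>0$ one can compute an index sentence $F^\circ$ such that $|\operatorname{mg}(F)-\operatorname{mg}(F^\circ)|\le\varepsilon n$ on every index structure.*

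The procedure of [21] looks for a word with few distinct letters. We show that every array quantifier can be restricted to such arrays at small cost. Sampling is the usual tool for measures in NIP structures [4, 25], and we use it in the following form.

**Fact 1** (Vapnik and Chervonenkis [28]). *From $v$ and a rational $\eta>0$ one can compute $m$ with the following property. Let $\mathcal S$ be a family of subsets of a non-empty finite set $X$, of VC dimension at most $v$. With probability at least $1-\eta$, a sequence of $m$ independent uniform points of $X$ is an $\eta$-sample: for every $S\in\mathcal S$, the fraction of the points lying in $S$ is within $\eta$ of $|S|/|X|$.*

Our families consist of the set interpretations of finitely many formulae, with the arrays fixed and the parameters varying. If $\mathcal M$ is NIP, their dimension has a bound $v$ that does not depend on the arrays. We can find $v$ by search, because "no $v+1$ letters are shattered" is a first-order sentence. The next two lemmas assume NIP.

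**Definition 4.** A *test* $\Psi$ consists of a finite set $\Psi_0$ of formulae $\chi(u)$ and a finite set $\Psi_1$ of formulae $\varphi(u,x)$. We write $d\approx_{\Psi,\delta}d'$ if

- $\llbracket\chi(d)\rrbracket=\llbracket\chi(d')\rrbracket$ for all $\chi\in\Psi_0$, and
- $|\llbracket\varphi(d,b)\rrbracket\mathbin\triangle\llbracket\varphi(d',b)\rrbracket|\le\delta n$ for all $\varphi\in\Psi_1$ and all $b$.

**Lemma 1.** *From $\Psi$ and $\delta$ one can compute $N$ such that every $d$ satisfies $d\approx_{\Psi,\delta}d\circ\pi$ for some $\pi:[n]\to[n]$ with at most $N$ values.*

*Proof.* Put $\eta=\delta/4$. Let $\mathcal S$ consist of the sets $\llbracket\varphi(d,b)\rrbracket$ with $\varphi\in\Psi_1$. Choose $m$ by Fact 1 to serve both for $\mathcal S$ and for the symmetric differences of its members.

Take an $\eta$-sample for the symmetric differences. Two members of $\mathcal S$ that agree on the sample differ in at most $\eta n$ indices. Hence there are at most $2^m$ representatives such that each $S\in\mathcal S$ is within $\eta n$ of a representative $S^\circ$. The representatives and the sets $\llbracket\chi(d)\rrbracket$, $\chi\in\Psi_0$, generate at most $2^{2^m+|\Psi_0|}$ Venn regions.

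On a region $X$ with $|X|<m/\eta$, let $\pi$ be the identity. On any other region $X$, take an $\eta$-sample for $\mathcal S$ restricted to $X$, and let $\pi$ distribute $X$ as evenly as possible over its $m$ entries. This bounds the number of values of $\pi$ and preserves $\Psi_0$.

In both cases $|X\cap\pi^{-1}(S)|$ is within $2\eta|X|$ of $|X\cap S|$. Since $S^\circ$ is a union of regions,
$$|\pi^{-1}(S)\mathbin\triangle S^\circ|\le|S\mathbin\triangle S^\circ|+2\eta n\le3\eta n.$$
So $|\pi^{-1}(S)\mathbin\triangle S|\le4\eta n$. The set $\pi^{-1}(S)$ is the interpretation in $d\circ\pi$ that corresponds to $S$. ∎

Closeness must also survive the choice of a further array, made after the approximation has been fixed.

**Lemma 2.** *From $\Psi$ and $\varepsilon$ one can compute $\Psi'$ and $\delta$ such that, whenever $d\approx_{\Psi',\delta}d'$, for every $e$ there is an $e'$ with $(d,e)\approx_{\Psi,\varepsilon}(d',e')$.*

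*Proof.* Put $\eta=\varepsilon/7$. Lemma 1 gives $N$ and an array $c\approx_{\Psi,\eta}(d,e)$ with at most $N$ distinct letters. Choose $m$ by Fact 1 for the sets $\llbracket\varphi(d,e,b)\rrbracket\mathbin\triangle\llbracket\varphi(c,b)\rrbracket$ with $\varphi\in\Psi_1$. The numbers $N$ and $m$ depend only on $\Psi$ and $\eta$.

Let $\gamma(u_1,\dots,u_m;z_1,\dots,z_m)$ be the first-order formula stating that there are $v_1,\dots,v_m$ such that

- for each $j$, the letters $(u_j,v_j)$ and $z_j$ agree on $\Psi_0$;
- for all $\varphi\in\Psi_1$ and all $x$, the truth values of $\varphi(u_j,v_j,x)$ and $\varphi(z_j,x)$ differ for at most $2\eta m$ values of $j$.

The set $\Psi_1'$ contains the formula $u=x$ and $m$ copies of $\gamma$. In the $j$-th copy, $u_j$ is the letter and all other variables are parameters. The set $\Psi_0'$ contains $\exists v\,\tau(u,v)$ for each conjunction $\tau$ that fixes the truth values of all formulae in $\Psi_0$. Put $\delta=\eta/(m^2N)$.

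If $n<m^2/\eta$, then $\delta n<1$. The formula $u=x$ then forces $d=d'$, and we take $e'=e$. So assume $n\ge m^2/\eta$, and draw $i_1,\dots,i_m$ independently and uniformly. By Fact 1,
$$\gamma(d(i_1),\dots,d(i_m);c(i_1),\dots,c(i_m))$$
holds with probability at least $1-\eta$, with witnesses $e(i_j)$.

Replace $d(i_j)$ by $d'(i_j)$ for one $j$ at a time. When the other indices are fixed, the parameters of the $j$-th copy of $\gamma$ take at most $N$ values. Each replacement therefore changes the probability by at most $N\delta$. At the end the probability is at least $1-2\eta$. A repeated index has probability at most $m^2/n\le\eta$, so for a uniform tuple of distinct indices the probability is at least $1-3\eta$.

Cut a random permutation of $[n]$ into $\lfloor n/m\rfloor$ groups of size $m$. For some permutation, $\gamma$ fails for $d'$ on at most a fraction $3\eta$ of the groups. On the other groups, define $e'$ by witnesses for $\gamma$. At most $4\eta n$ indices remain. At each of them, $\Psi'_0$ lets us choose $e'(i)$ so that $(d'(i),e'(i))$ and $(d(i),e(i))$ agree on $\Psi_0$. Then $(d',e')\approx_{\Psi,6\eta}c$, and the claim follows. ∎

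*Proof of Theorem 2.* Assume first that $\mathcal M$ is NIP.

*Continuity.* For each formula $F(d,x)$ and each $\varepsilon$ we can compute $\Psi,\delta$ such that $d\approx_{\Psi,\delta}d'$ implies
$$|\operatorname{mg}F(d,b)-\operatorname{mg}F(d',b)|\le\varepsilon n\quad\text{for all }b.$$
We argue by induction. The guards of a structural atom go into $\Psi_0$. Those of a cardinality atom go into $\Psi_1$, with $\delta\sum_j|c_j|\le\varepsilon$. Connectives merge tests, and parameter quantifiers need no change. For array quantifiers, apply Lemma 2 in both directions.

*Bounding the quantifiers.* Suppose that the free arrays $d$ of a subformula $\exists e\,F_1$ or $\forall e\,F_1$ have at most $s$ distinct letters. Take $\Psi,\delta$ for $F_1$ and $\varepsilon/2$, and take $N$ from Lemma 1. Apply that lemma to $(d,e)$ separately on each maximal set of indices where $d$ is constant. This leaves $d$ unchanged and gives an $e'$ with at most $sN$ values such that $(d,e)\approx_{\Psi,\delta}(d,e')$.

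Restricting the quantifier to arrays with at most $sN$ values thus changes the margin by at most $\varepsilon n/2$. Continue inside $F_1$ with the bound $s^2N$ and the error $\varepsilon/2$. Starting from $s=1$, this bounds all array quantifiers with total error at most $\varepsilon n$.

*Separation.* An array with at most $k$ values has the form $i\mapsto a_{t(i)}$, with elements $a_1,\dots,a_k$ and a colouring $t\in[k]^n$. Code $t$ by set variables, through a surjection $\{0,1\}^k\to[k]$. All quantifiers now range over elements or over sets.

As in [14], we compute for each subformula finitely many first-order conditions $\gamma_j$ that partition the values of its free element variables. For each $j$ we also compute an index formula $F_j$ that has the same margin as the subformula whenever $\gamma_j$ holds.

- For an atom, the conditions decide all the finitely many instances of its guards on the element variables. Each set interpretation then becomes a Boolean combination of set variables.
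- Connectives take common refinements, and set quantifiers are applied to each $F_j$.
- For $\exists x$ or $\forall x$, the new conditions specify $J=\{j\mid\exists x\,\gamma_j\}$. The index formula is $\bigvee_{j\in J}F_j$ or $\bigwedge_{j\in J}F_j$ respectively.

For the whole sentence, we decide which condition is true in $\mathcal M$ and output its index formula.

If $F$ has no parameters, put all guards into $\Psi_0$ and keep $\Psi_1$ empty. Lemma 1 then holds by choosing one index in each Venn region, and Lemma 2 holds using $\Psi_0'$ alone. NIP is not used. ∎

## 4 Decision Procedure for the Theory of the Indices

**Theorem 3.** *Over finite linear orders, the value of an index sentence is computable to any given precision.*

In this section and the next, alphabets are finite, words are non-empty, and all constructions are effective. A *min-plus automaton* is a nondeterministic automaton with rational transition weights. It maps a word to the least weight of an accepting run. A *max-plus automaton* maps it to the greatest weight, or to $-\infty$ if there is no accepting run. Parallel transitions are allowed.

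A *max-min function* has the form
$$w\mapsto\max_{\lambda\in\Gamma^{|w|}}g(w,\lambda),$$
where $g$ is computed by a min-plus automaton that accepts every word over $\Sigma\times\Gamma$. We will approximate every margin by a max-min function. The difficulty is closure under negation, for which we pass through another class of functions.

**Definition 5.** The *nested functions* $\Sigma^+\to\mathbb Q\cup\{-\infty\}$ are generated by three rules.

1. For $\Sigma'\subseteq\Sigma$, the function that is $0$ on the one-letter words in $\Sigma'$ and $-\infty$ elsewhere is nested.
2. A maximum of finitely many nested functions is nested.
3. Let $(f_r)_{r\in R}$ be finitely many nested functions, let $L\subseteq R^+$ be regular, and let $\psi$ be a minimum of finitely many rational linear forms on $\mathbb Q^R$. Then
$$f(u)=\max\Big\{\sum_i f_{r_i}(u_i)+\psi(\ell)\ \Big|\ u=u_1\cdots u_k,\ r_1\cdots r_k\in L\Big\}\tag{1}$$
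is nested, where $\ell_r$ is the total length of the factors $u_i$ with $r_i=r$.

**Lemma 3.** *If $f$ is nested over $\Sigma\times\Gamma$, then $w\mapsto\max_\lambda f(w,\lambda)$ is nested. If $f$ is nested and everywhere finite, then $\sup_u f(u)/|u|$ is computable to any precision.*

*Proof.* For the first claim, project the sets of letters in rule 1. This is correct because $\lambda$ can be chosen independently on the factors in (1).

For the second, let $q$ be a common denominator of all coefficients. We show by induction that
$$X_f=\{(|u|,y)\mid u\in\Sigma^+,\ y\in\mathbb Z,\ y\le qf(u)\}$$
is semilinear. Semilinear sets are effectively the Presburger definable sets [16], and they are effectively closed under sums and generated submonoids.

Only rule 3 needs an argument. Take a regular expression for $L$. Interpret the letter $r$ as $X_{f_r}$, with the length placed in coordinate $r$ of $\mathbb Z^R\times\mathbb Z$. Interpret concatenation as sum and star as generated submonoid. The set $X_f$ is the image of the result under the Presburger definable map $(\ell,y)\mapsto(\sum_r\ell_r,\ y+q\psi(\ell))$.

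So for rational $t$ we can decide whether $f(u)\ge t|u|$ for some $u$. The supremum is finite, so these tests approximate it. ∎

Consider an automaton with state set $Q$. Let $h(u)\subseteq Q^2$ be the set of pairs of states joined by a run on $u$. The map $h$ is a morphism into the semigroup of binary relations on $Q$.

**Fact 2** (Simon [24]). *Every word has a factorisation tree of height at most $H=9\cdot2^{|Q|^2}$ of the following kind. Its leaves are the letters. Each inner node either has two children or is an idempotent node, meaning that all its children have the same idempotent image under $h$.*

An idempotent relation $e$ is transitive. Call a state $r$ *recurrent* if $(r,r)\in e$. The recurrent states fall into *components*, where $p$ and $q$ share a component if $(p,q),(q,p)\in e$. A sequence $p_0,\dots,p_k$ with all $(p_{j-1},p_j)\in e$ has two properties:

- **(C1)** If $p_0$ and $p_k$ lie in one component, then all $p_j$ lie in it.
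- **(C2)** All but at most $|Q|$ steps lie within a component, because the source of any other step never occurs again.

The use of Fact 2 to approximate min-plus matrices comes from [8]. The next lemma gives an approximation on each individual word. Its choice of light factors is Baker's shifting argument [1].

**Lemma 4.** *From a min-plus automaton computing an everywhere finite function $g$, and a rational $\varepsilon>0$, one can compute a nested $f$ with $g(u)-\varepsilon|u|\le f(u)\le g(u)$ for all $u$.*

*Proof.* Nested functions are closed under positive scaling and under adding multiples of $|u|$. So assume that all weights lie in $[0,1]$. Let $\mu(u)_{pq}$ be the least weight of a run from $p$ to $q$ on $u$. Matrix inequalities are entrywise, and scalars are added to every entry.

Fix an integer $K\ge2$. A *label* is a $Q\times Q$ matrix $A$ with entries in $\{0,1/K,\dots,1,\infty\}$. Its support $\operatorname{supp}A$ is the set of pairs where it is finite. A *system* has one nested function $f_A$ for each label, such that
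$$f_A(u)>-\infty\ \Longrightarrow\ h(u)=\operatorname{supp}A\ \text{ and }\ \mu(u)\ge|u|A+f_A(u).\tag{2}$$
The label $A$ *certifies* $u$ if $f_A(u)\ge0$. It does so *with error $t$* if also $\mu(u)\le|u|A+t$. Rounding down the matrices of single letters gives, by rule 1, a system that certifies each letter with error $1/K$.

The *successor* of a system is defined as follows. The value $f'_A(u)$ is the maximum of
$$\sum_i f_{A_i}(u_i)+\min\Big(0,\ \min_{(p,q)\in\operatorname{supp}A}\big(P_{pq}-|u|A_{pq}\big)\Big)$$
over all factorisations $u=u_1\cdots u_k$, labels $A_i$ and matrices $P$ allowed by one of two rules.

- *Product rule.* Here $k\le2K+2$, the supports of the $A_i$ compose to $\operatorname{supp}A$, and $P$ is the min-plus product of the matrices $|u_i|A_i$.
- *Sum rule.* Here $k$ is arbitrary, and $A$ and all $A_i$ have the same idempotent support $e$. For $p,q$ in a component $C$, put $P_{pq}=\sum_i|u_i|\min_{p',q'\in C}(A_i)_{p'q'}$. For the other pairs in $e$, put $P_{pq}=0$.

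Each $P_{pq}$ is a minimum of linear forms in the lengths, so $f'_A$ is nested. (In the product rule, use $R=[k]$ for each of the finitely many sequences of labels.) In both rules $P$ is at most the min-plus product, by (C1). Hence (2) is preserved.

Taking $k=1$ shows that $f'_A\ge f_A$, so certificates persist. If the $A_i$ certify the $u_i$, then rounding $P/|u|$ down gives a label that certifies $u$, and the rounding loses at most $|u|/K$. In particular, the product rule turns errors $t_i$ into the error $\sum_it_i+|u|/K$.

Now let $u=u_1\cdots u_k$ be an idempotent node with image $e$, where $u_i$ is certified with error $t_i$. Choose $c$ such that the *light* factors, those with $i\equiv c$ or $i\equiv c+1\pmod K$, have total length at most $2|u|/K$. Cut $u$ into *chunks* after each factor with $i\equiv c$. Each chunk has at most $K$ factors. Each inner chunk, meaning one other than the first and the last, begins and ends with a light factor.

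For an inner chunk $v$ and states $p,q$ in a component $C$, we have
$$\mu(v)_{pq}\le\min_{p',q'\in C}\mu(v)_{p'q'}+(\text{length of the light factors of }v).\tag{3}$$
Indeed, by (C1) a run attaining the minimum can be rerouted on the two light factors to start in $p$ and end in $q$.

Group the inner chunks greedily into *stretches* of length at most $|u|/K$, leaving longer chunks alone. Any two consecutive groups have total length above $|u|/K$. With the two outer chunks, $u$ is thus split into at most $2K+2$ parts. In three successor steps, we certify the chunks by the product rule, the stretches by the sum rule, and $u$ by the product rule.

To bound the error, take a sequence of states that attains an entry of the last product. We compare its steps with the corresponding entries of $\mu$.

- On a part that is a single chunk, the loss is at most the error of that chunk.
- On a stretch crossed within a component, by (3), the loss is at most the sum of the errors of its chunks, the length of its light factors, and its rounding loss.
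- By (C2), at most $|Q|$ other stretches remain. Each loses at most its length, which is at most $|u|/K$.

With the three roundings, the error is at most $\sum_it_i+(|Q|+5)|u|/K$.

By Fact 2, after $3H$ successor steps every word is certified with error at most $(H+1)(|Q|+5)|u|/K$. As $H$ does not depend on $K$, we can make this at most $\varepsilon|u|$. Let $a_A$ be the least entry of $A$ from an initial to a final state. The required function is the maximum of $f_A(u)+a_A|u|$ over the labels with $a_A<\infty$. ∎

We next approximate nested functions from above. For an interval $I$ of a given word, $f(I)$ denotes the value of $f$ on that factor.

**Definition 6.** A function $f:\Sigma^+\to\mathbb Q\cup\{-\infty\}$ is *linearisable* if from each rational $\varepsilon>0$ one can compute an alphabet $\Gamma$ and a max-plus automaton $\mathcal B$ over $\Sigma\times\Gamma$ with two properties.

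- **(L1)** For all $u$ and $\kappa\in\Gamma^{|u|}$ we have $\mathcal B(u,\kappa)\ge f(u)$, and one side is finite iff the other is.
- **(L2)** Every word $w$ has an *advice* $\kappa\in\Gamma^{|w|}$ such that, in $(w,\kappa)$, we have $\sum_j(\mathcal B(I_j)-f(I_j))\le\varepsilon|w|$ for every family of disjoint intervals $I_j$ on which $f$ is finite.

Call $f$ *flat* if there are a nondeterministic automaton and finitely many rational weightings $\theta$ of its transitions such that
$$f(u)=\max_{\rho}\min_\theta\theta(\rho).$$
Here $\rho$ ranges over the accepting runs on $u$, and $\theta(\rho)$ is the total weight of $\rho$.

**Lemma 5.** *Flat functions are linearisable.*

We prove this in Section 5.

**Lemma 6.** *Nested functions are linearisable.*

*Proof.* The functions of rule 1 are computed by max-plus automata. For a maximum of $k$ functions, linearise each with accuracy $\varepsilon/k$. Then take the union of the automata over the product of the advice alphabets.

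For rule 3, linearise each $f_r$ by an automaton $\mathcal B_r$ with accuracy $\varepsilon/(2|R|)$, again over the product alphabet. Define $f'(u,\kappa)$ by (1), with $\mathcal B_r$ in place of $f_r$. Then $f'\ge f$, and $f'$ is finite iff $f$ is.

Fix the advice given by (L2) for all the $\mathcal B_r$. Given disjoint intervals $I_j$, choose on each a factorisation that attains $f'$. All the factors are disjoint, so $\sum_j(f'(I_j)-f(I_j))\le\varepsilon|w|/2$.

The function $f'$ is flat. Its automaton guesses the factorisation, a word of $L$, and runs of the $\mathcal B_r$. Each linear form $\sum_rc_r\ell_r$ of $\psi$ gives one weighting, in which a transition of $\mathcal B_r$ has its own weight plus $c_r$. Apply Lemma 5 to $f'$ with accuracy $\varepsilon/2$. ∎

*Proof of Theorem 3.* Call a function *approximable* if from each $\varepsilon$ we can compute a max-min function within $\varepsilon|w|$ of it on every word $w$.

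We first show that approximable functions are closed under negation. By Lemmas 4 and 3, a max-min function is within $\varepsilon|w|$ of an everywhere finite nested function $f$. Lemma 6, applied with the single interval covering $w$, gives
$$f(w)\le\min_\kappa\mathcal B(w,\kappa)\le f(w)+\varepsilon|w|.$$
So $-f$ is within $\varepsilon|w|$ of $\max_\kappa(-\mathcal B(w,\kappa))$, which is a max-min function.

Max-min functions are closed under three further operations.

- For the minimum of two, pair the words $\lambda$ and take the union of the automata.
- For the maximum of two, let an extra bit in the first letter of $\lambda$ select the automaton.
- For the maximum over one track of the input, move that track into $\lambda$.

With negation, approximable functions are therefore also closed under the minimum over a track.

The margin of an index formula with $k$ free set variables is a function on words over $\{0,1\}^k$. For an MSO atom it is a min-plus function, by Büchi's theorem. For a cardinality atom it is a min-plus function truncated by a minimum with $n$ and a maximum with $-n$. By induction, every margin is approximable. Lemmas 4 and 3 then approximate its supremum per letter. ∎

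*Proof of Theorem 1(1).* By Theorem 2 it suffices to treat index sentences, and Theorem 3 covers linear orders. So let $\mathcal C$ be minor-closed, with pathwidth at most $k$.

Given a path decomposition of $G\in\mathcal C$ of width at most $k$, list the vertices in the order of their first bags. Colour them greedily with $k+1$ colours, so that vertices sharing a bag get different colours. An earlier neighbour $u$ of $v$ shares a bag with every vertex listed between them. Hence $u$ is the last vertex of its colour before $v$.

Label each vertex with its colour and the set of colours of its earlier neighbours. This codes $G$ by a word whose positions are the vertices and in which adjacency is first-order definable. Membership in $\mathcal C$ is MSO definable, since $\mathcal C$ has finitely many excluded minors [22].

The sentence "there is a code of a graph in $\mathcal C$ that satisfies $F$" is thus an index sentence over linear orders. Since all margins lie in $[-n,n]$, it has the same value as $F$ has over $\mathcal C$. ∎

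## 5 Linearisation of Flat Functions

We prove Lemma 5. The aim is to select, for each run $\rho$ on an interval $I$, one weighting $\theta$ such that $\theta(\rho)$ is not much larger than $f(I)$. The selection may depend on the whole word, but it must use bounded memory while reading $\rho$.

Let $Q$ be the states and $T$ the transitions. After scaling and adding a multiple of the length, all weights lie in $[0,1]$. Let $\Theta\subseteq[0,1]^T$ be the convex hull of the weightings. Minimising over $\Theta$ gives the same function $f$.

Fix a rational $0<\varepsilon\le1/(10|Q|)$. Fix a finite set $\Theta'\subseteq\Theta$ of rational points that is $\varepsilon$-dense in the maximum norm. Constants hidden in $O(\cdot)$ are computable from $|Q|$ and $|T|$. It therefore suffices to obtain (L2) with error $O(\varepsilon)|w|$.

Fix a word $w$ of length $n$. Its *boundaries* are $0,\dots,n$, and its positions are the unit intervals between them.

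We use two classical facts. The minimax theorem allows us to exchange $\min$ and $\max$ for a continuous convex-concave function on a product of compact convex sets. The Shapley-Folkman lemma [26] says that a point in the convex hull of $V_1+\dots+V_m\subseteq\mathbb R^T$ is a sum of points $v_j\in\operatorname{conv}V_j$, with $v_j\in V_j$ for all but at most $|T|$ indices.

**Lemma 7.** *Prescribe states at boundaries $z_0<\dots<z_m$, where consecutive boundaries are at most $b$ apart. If the set $\mathcal R$ of runs on $[z_0,z_m)$ with these states is non-empty, then*
$$\max_{\rho\in\mathcal R}\min_{\theta\in\Theta}\theta(\rho)\ \ge\ \min_{\theta\in\Theta}\max_{\rho\in\mathcal R}\theta(\rho)-|T|\,b.$$

*Proof.* The vectors of transition counts of runs in $\mathcal R$ form a sum $V_1+\dots+V_m$, with one summand for each piece. By the minimax theorem, some point of its convex hull has weight at least $\min_\theta\max_\rho\theta(\rho)$ under every weighting. Decompose this point by the Shapley-Folkman lemma, and replace each exceptional $v_j$ by any element of $V_j$. Each replacement loses at most $b$. ∎

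### Marked intervals

Fix a factorisation tree of $w$ as in Fact 2, and view its nodes as intervals. Let $N$ be an idempotent node with image $e$. Its *joints* are the endpoints of its children. The *core* of an interval $J\subseteq N$ is the union of the children of $N$ contained in $J$. For a recurrent state $r$ and $\theta\in\Theta$, put
$$\beta_{r,\theta}(J)=\frac1{|J|}\max\{\theta(\rho)\mid\rho\text{ runs from }r\text{ to }r\text{ on the core of }J\}\in[0,1].$$
An empty core gives the value $0$. If $J$ is partitioned into intervals $J_k$, then
$$|J|\,\beta_{r,\theta}(J)\ge\sum_k|J_k|\,\beta_{r,\theta}(J_k).\tag{4}$$
This holds because the children outside the smaller cores can be filled with runs from $r$ to $r$.

Let $\beta(J)$ be the vector of the numbers $\beta_{r,\theta}(J)$ with $\theta\in\Theta'$. We record where it changes by a stopping-time construction, as in the corona decompositions of harmonic analysis [12].

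Halve $N$ repeatedly, as evenly as possible, down to single positions, and call the resulting intervals *dyadic*. The interval $N$ is a *stopping interval*. The *successors* of a stopping interval $B$ are the maximal dyadic $B'\subseteq B$ with $\|\beta(B')-\beta(B)\|_\infty>\varepsilon$. They are stopping intervals too.

To bound their total length, put $\Phi(J)=|J|\,\|\mathbf 1-\beta(J)\|_2^2$. Partition a stopping interval $B$ into its successors and the remaining single positions, and call the parts $J_k$. Expanding the square and using (4) for the cross term gives
$$\sum_k\Phi(J_k)\ge\Phi(B)+\sum_k|J_k|\,\|\beta(J_k)-\beta(B)\|_2^2\ge\Phi(B)+\varepsilon^2\sum_{B'\text{ successor of }B}|B'|.$$
When we sum over $B$, the terms $\Phi$ telescope. So the stopping intervals of $N$ have total length at most $(1+|Q||\Theta'|/\varepsilon^2)|N|$.

The *marked intervals* are all nodes of the tree and all stopping intervals of all idempotent nodes, counted with multiplicity. Their total length is at most $Cn$, where
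$$C=(H+1)(2+|Q||\Theta'|/\varepsilon^2).$$
Choose $0<\eta\le\varepsilon/C$ with $1/\eta$ an integer. Note that $\eta\le\varepsilon^3$.

For a marked $B$, let $B^*$ be $B$ extended by $|B|/\eta$ positions on each side, within $w$. The *grid* of $B$ consists of the boundaries in $B^*$, endpoints included, that are multiples of $\lceil\eta^2|B|\rceil$. It has at most $3/\eta^3+1$ points.

Let $Z$ be the set of positions that lie

- inside $[z-\eta|B|,z+\eta|B|]$ for an endpoint $z$ of some marked $B$, or
- in more than $W=3C/(\eta\varepsilon)$ of the intervals $B^*$.

There are at most $4\eta Cn$ positions of the first kind. Since $\sum_B|B^*|\le3Cn/\eta$, there are at most $\varepsilon n$ of the second. Thus $|Z|\le5\varepsilon n$.

### Selecting a weighting

For each run $\rho$ on an interval $I=[x,y)$ we define $\sigma(I,\rho)\in\Theta'$. All ties are broken by fixed orders. If $I\subseteq Z$, we take a fixed weighting. If $I\not\subseteq Z$, we distinguish three cases. In each we show that $\theta=\sigma(I,\rho)$ satisfies
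$$\theta(\rho)\le f(I)+O(\varepsilon)|I|\qquad\text{whenever }\rho\text{ is accepting}.\tag{5}$$

**Case 1: $|I|<1/\eta$.** Choose $\theta\in\Theta'$ minimising $\theta(\rho)$. Then (5) follows from the density of $\Theta'$.

**Case 2: Case 1 fails, and for some marked $B$ we have $I\subseteq B^*$ and $I$ contains at least $1/(4\eta)$ full cells of the grid of $B$.** Take the first such $B$. Its cells have length at most $4\eta|I|$.

Prescribe the states of $\rho$ at the grid points in $[x,y]$, and let $\mathcal R$ be as in Lemma 7. Choose $\theta\in\Theta'$ minimising $\max_{\rho'\in\mathcal R}\theta(\rho')$. The two ends of $\rho$ outside these grid points have total weight at most $8\eta|I|$. By Lemma 7,
$$\theta(\rho)\le\max_{\rho'\in\mathcal R}\min_{\vartheta\in\Theta}\vartheta(\rho')+O(\varepsilon)|I|.$$
The ends of $\rho$ extend each $\rho'\in\mathcal R$ to an accepting run on $I$, and weights are non-negative. This gives (5).

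**Case 3: both previous cases fail.** We claim that
$$\text{every marked }B\text{ that meets }I\text{ contains }I\text{ or has }|B|\le\eta|I|.\tag{6}$$
Suppose that $B$ is a counterexample. Then $I\subseteq B^*$, and $B$ has an endpoint strictly inside $I$. Since $I\not\subseteq Z$, we get $|I|>\eta|B|$. The grid spacing is therefore at most $\eta|I|+1\le2\eta|I|$. So $I$ contains at least $1/(2\eta)-2\ge1/(4\eta)$ full cells, and Case 2 applies. This proves (6).

Let $N$ be the lowest node containing $I$. By (6), its children that meet $I$ have length at most $\eta|I|$. Hence $N$ is an idempotent node, say with image $e$. Let $B$ be its smallest stopping interval containing $I$.

Let $U$ be the set of recurrent states that $\rho$ visits at joints of $N$. It is non-empty, because $[x,y]$ contains more than $|Q|$ joints. Choose $\theta$ attaining
$$a=\min_{\theta\in\Theta'}\max_{r\in U}\beta_{r,\theta}(B).$$

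To prove (5), choose a depth at which the dyadic intervals of $N$ have lengths between $\varepsilon|I|/4$ and $\varepsilon|I|$. This is possible since $\varepsilon|I|\ge100$. Call those contained in $I$ *tiles*. There are at most $4/\varepsilon$ tiles, and they cover all but $2\varepsilon|I|$ positions of $I$. Each core misses at most $2\eta|I|$ positions of its tile. So the cores are non-empty and cover all but $O(\varepsilon)|I|$ positions of $I$.

Every tile $J$ satisfies
$$\|\beta(J)-\beta(B)\|_\infty\le\varepsilon.\tag{7}$$
Otherwise $J$ would lie in a successor of $B$. That successor would contain $I$ by (6), contrary to the choice of $B$.

*Upper bound on $\theta(\rho)$.* By (C2), for all but $|Q|$ tiles $J$, the states of $\rho$ at the joints of the core lie in one component. Let $r\in U$ be the first of these states. Rerouting $\rho$ on the last child in the core gives a run from $r$ to $r$. By (7), the weight of $\rho$ on that core is at most $(a+\varepsilon)|J|+\eta|I|$. Summing gives
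$$\theta(\rho)\le(a+O(\varepsilon))|I|.$$

*Lower bound on $f(I)$.* Fix a tile $J_0$. For each tile $J$, the map $\vartheta\mapsto\beta_{r,\vartheta}(J)$ is convex and 1-Lipschitz in the maximum norm. By (7) and the density of $\Theta'$, it is within $4\varepsilon$ of $\vartheta\mapsto\beta_{r,\vartheta}(J_0)$ on all of $\Theta$. For the same reasons, $\max_{r\in U}\beta_{r,\vartheta}(J_0)\ge a-2\varepsilon$ on $\Theta$. The minimax theorem gives a probability vector $\lambda$ on $U$ with
$$\sum_{r\in U}\lambda_r\beta_{r,\vartheta}(J_0)\ge a-2\varepsilon\qquad\text{for all }\vartheta\in\Theta.$$

Order $U$ by first visit at a joint. In this order, assign to each $r\in U$ a group of consecutive tiles whose total length is within $O(\varepsilon)|I|$ of $\lambda_r|I|$. Leave one tile unassigned at each end and between consecutive groups. Prescribe the state $r$ at both ends of the core of each tile assigned to $r$. Also prescribe the states of $\rho$ at $x$, at $y$, and at the first and last joints in $[x,y]$.

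The unassigned tiles prevent conflicting prescriptions. The states at successive prescribed joints are related by $e$, because they are equal and recurrent or are visited by $\rho$ in that order. Hence the resulting set $\mathcal R$ is non-empty. It consists of accepting runs, and its pieces have length $O(\varepsilon)|I|$.

For each $\vartheta\in\Theta$, choosing a best run on every assigned core gives
$$\max_{\rho'\in\mathcal R}\vartheta(\rho')\ge\sum_{r\in U}\ \sum_{J\text{ assigned to }r}|J|\,\beta_{r,\vartheta}(J)\ge(a-O(\varepsilon))|I|.$$
Lemma 7 yields $f(I)\ge(a-O(\varepsilon))|I|$. Together with the upper bound, this proves (5).

### Bounding the memory

For a boundary $p$, consider the last position outside $Z$ before $p$ and the first position outside $Z$ after $p$, where these exist. Let $\mathcal N_p$ consist of the marked $B$ for which $B^*$ contains one of them. Then $|\mathcal N_p|\le2W$. If $x<p\le y$ and $[x,y)\not\subseteq Z$, then $[x,y)$ contains one of these two positions. So every $B$ with $[x,y)\subseteq B^*$ belongs to $\mathcal N_p$.

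The *record* of a run on $[x,p)$ consists of

- its last state, and whether $[x,p)\subseteq Z$;
- the whole run if $p-x<1/\eta$, and otherwise a flag;
- for each $B\in\mathcal N_p$, whether the first position of the run lies in $B$ and whether it lies in $B^*$;
- for each $B\in\mathcal N_p$, its grid points in $[x,p]$ and the states there;
- for each idempotent node in $\mathcal N_p$, the set of states visited at its joints.

For each $p$ there are at most $K$ records, where $K$ is computable and does not depend on $w$. Given $w$ and $p$, the record and a continuation of the run determine which case applies and all the data used to choose $\theta$ in that case. So they determine $\sigma$.

Call two runs ending at $p$ equivalent if they end in the same state and every continuation, including the empty one, gives them the same value of $\sigma$. There are at most $K$ classes, which we number by elements of $[K]$. The class at $p+1$ is determined by the class at $p$ and the next transition.

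Let $\Gamma$ be the set of all triples of maps
$$T\to[K],\qquad[K]\times T\to[K],\qquad[K]\to\Theta'.$$
The intended advice at a position lists the class of a run that starts there, the update of the classes, and the value of $\sigma$ on each resulting class. Unused entries are filled arbitrarily.

The automaton $\mathcal B$ guesses $\theta\in\Theta'$ and simulates an accepting run with weights $\theta$. It follows the tables in the advice and accepts iff the last output is $\theta$.

Under any advice, each accepting run is accepted with exactly one $\theta\in\Theta'$. This gives (L1). Under the intended advice, $\mathcal B(I)-f(I)$ is $O(\varepsilon)|I|$ for $I\not\subseteq Z$, by (5), and at most $|I|$ for $I\subseteq Z$. Since $|Z|\le5\varepsilon n$, this gives (L2) and proves Lemma 5. ∎

## 6 Undecidability beyond NIP and Bounded Pathwidth

Fix a rational $0<\delta<1$. Every class in Theorem 1 has members of every size.

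**Theorem 4.** *Suppose that $\mathcal M$ is not NIP and that $\mathcal C$ has members of every size. Then approximate satisfiability with this $\delta$ is undecidable, even without structural atoms and universal array quantifiers.*

We represent the elements of a finite model by parameters. To make the representation tolerate errors, we use the long code and its algebraic tests [3].

**Fact 3** (linearity testing [2]). *If $E:\mathbb F_2^V\to\mathbb F_2$ violates $E(g)+E(h)=E(g+h)$ on a fraction $t$ of the pairs $(g,h)$, then $E$ differs from some linear map on at most a fraction $t$ of its arguments.*

*Proof of Theorem 4.* Finite satisfiability is undecidable for one binary relation [27]. It is therefore undecidable for two unary functions $p_1,p_2$: take the vertices and edges of a digraph as elements, and let the functions fix each vertex and send each edge to its ends.

Replace equality and the graphs of $p_1,p_2$ by relation symbols $R_0,R_1,R_2$. Add the conjunct $\exists x\,R_0(x,x)$, and axioms saying that $R_0$ is a congruence modulo which $R_1,R_2$ are total functions. This gives equality-free sentences $\xi$ in negation normal form whose finite satisfiability is undecidable. If such a $\xi$ has a finite model, it has one in which each $R_j$ is the graph of a function $p_j$, with $p_0$ the identity.

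Let $\varphi(u,x)$ have infinite VC dimension. Take one array of tuples $d_\tau$ for each of the formal expressions
$$\tau\in\{g,\ h,\ l,\ g+h,\ g+1,\ gh+l,\ g\circ p_0+h,\ g\circ p_1+h,\ g\circ p_2+h\}.$$
At an index $i$, write $[\tau]_x\in\mathbb F_2$ for the truth value of $\varphi(d_\tau(i),x)$. Let $\mathrm{Bad}(x)$ be the set of indices at which one of the following equations fails:
$$[g]_x+[h]_x=[g+h]_x,\qquad[g]_x+[g+1]_x=1,\qquad[g]_x[h]_x=[gh+l]_x+[l]_x.$$
Let $\mathrm{Dis}_j(x,y)$ be the set of indices with $[g\circ p_j+h]_x+[h]_x\ne[g]_y$. These are set interpretations. Translate $\xi$ recursively by
$$\begin{aligned}
R_j(x,y)&\ \mapsto\ 400\,|\mathrm{Dis}_j(x,y)|\le80n,\\
\neg R_j(x,y)&\ \mapsto\ 400\,|\mathrm{Dis}_j(x,y)|\ge160n,\\
\exists x\,\zeta&\ \mapsto\ \exists x\,(400\,|\mathrm{Bad}(x)|\le0\ \land\ \zeta'),\\
\forall x\,\zeta&\ \mapsto\ \forall x\,(400\,|\mathrm{Bad}(x)|\ge4n\ \lor\ \zeta'),
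\end{aligned}$$
where $\zeta'$ is the translation of $\zeta$ and connectives are kept. Quantify the arrays existentially to obtain $F$.

*If $F^\delta$ is satisfiable, then $\xi$ has a finite model.* Fix witnessing arrays. Take as domain the tuples $x$ with $400|\mathrm{Bad}(x)|\le2n$, and interpret $R_j$ by $400|\mathrm{Dis}_j|\le120n$. Weakening moves each threshold by less than $n$. By induction, each weakened translation therefore implies its original formula in this structure. In particular, the domain is non-empty and $\xi$ holds.

The relations depend on $x$ only through the finitely many bits $[\tau]_x$ at the $n$ indices. Identifying tuples with the same bits gives a finite model, since $\xi$ has no equality.

*If $\xi$ has a finite model, then $F$ is satisfiable.* Let $(V,p_1,p_2)$ be the model. Choose tuples $a_g$, for $g\in\mathbb F_2^V$, that are shattered by $\varphi$. Let $E_x(g)$ be the truth value of $\varphi(a_g,x)$. Identify the indices with the triples $(g,h,l)\in(\mathbb F_2^V)^3$. Let $d_\tau$ take the value $a_{\tau(g,h,l)}$, where sums and products are pointwise.

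For each $v\in V$, shattering gives an $x$ with $E_x(g)=g(v)$ for all $g$. This $x$ has $\mathrm{Bad}(x)=\emptyset$.

Conversely, suppose that $|\mathrm{Bad}(x)|<n/100$. By Fact 3, $E_x$ is within $1/100$ of a linear map $\Lambda$. The second equation forces $\Lambda(1)=1$. The third gives $\Lambda(g)\Lambda(h)=\Lambda(gh)$ on all but a fraction $5/100$ of the pairs, because each of its four arguments is uniformly distributed. A non-zero bilinear form over $\mathbb F_2$ is non-zero on at least a quarter of the pairs. So $\Lambda$ is multiplicative, and it is the evaluation at a unique point $v(x)\in V$.

For two such tuples $x,y$, the ratio $|\mathrm{Dis}_j(x,y)|/n$ is within $3/100$ of
$$\Pr_g\big[g(p_j(v(x)))\ne g(v(y))\big].$$
This probability is $0$ if $p_j(v(x))=v(y)$, and $1/2$ otherwise. By induction, the truth of a subformula of $\xi$ at the points $v(x)$ implies the truth of its translation at the tuples $x$. Thus $F$ holds. ∎

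The second reduction starts from probabilistic automata.

**Fact 4** ([9, 20]). *No algorithm distinguishes the probabilistic finite automata with rational probabilities that accept some word with probability at least $2/3$ from those that accept every word with probability at most $1/3$.*

We let a universal quantifier permute the outcomes of each coin among the children of a node. Berthon et al. [5] use this device for automata on infinite trees.

**Theorem 5.** *If $\mathcal C$ is a class of graphs containing all finite trees, then approximate satisfiability with the fixed $\delta$ is undecidable, even for index sentences.*

*Proof.* Write a probabilistic automaton as a deterministic automaton that reads, with each letter, a uniform random value in $[k]$. Here $k\ge2$ is a common denominator of the probabilities.

Consider a rooted tree whose inner nodes have exactly $k$ children and carry letters. Let $L$ be its set of leaves, so that $|L|\ge n/2$. A colouring of the non-root nodes by $[k]$ is *proper* if siblings have distinct colours. Along a branch, the automaton reads the letter of each inner node together with the colour of the next node. Let $A$ be the set of leaves at which it accepts.

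All these notions are MSO definable. So an index sentence $F$ can say that, for some root and some letters, $G$ is such a tree and every proper colouring satisfies
$$6|A|-4|L|\ge0.$$

Suppose that a word $w$ is accepted with probability at least $2/3$. Take the complete $k$-ary tree of depth $|w|$ whose levels carry the letters of $w$. Under every proper colouring, each sequence in $[k]^{|w|}$ occurs on exactly one branch. Hence $|A|\ge2|L|/3$, and $F$ holds.

Suppose that every word is accepted with probability at most $1/3$. In any such tree, choose a proper colouring uniformly at random. The colours along each fixed branch are independent and uniform. So the expectation of $|A|$ is at most $|L|/3$, and some proper colouring has
$$6|A|-4|L|\le-2|L|\le-n<-\delta n.$$
Thus $F^\delta$ is unsatisfiable. ∎

*Proof of Theorem 1(2).* If $\mathcal M$ is not NIP, apply Theorem 4. The graphs that exclude a fixed forest as a minor have bounded pathwidth [22]. A minor-closed class of unbounded pathwidth therefore contains all trees, and Theorem 5 applies. ∎

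## 7 Conclusion

For decidable element structures, we have determined when symbolic automata with cardinalities admit approximate satisfiability checking under arbitrary quantification over words and over parameters in the counted predicates. The condition on the elements is NIP. For minor-closed classes of index graphs of unbounded size, the additional condition is bounded pathwidth.

The procedure cannot be elementary, because the logic contains MSO on words. We have not determined the complexity for a fixed number of quantifier alternations with the automata given explicitly, nor the best dependence on $\delta$.

## References

1. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
2. M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*, 1996.
3. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.
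4. I. Ben Yaacov. Continuous and random Vapnik-Chervonenkis classes. *Israel J. Math.*, 2009.
5. R. Berthon et al. Alternating tree automata with qualitative semantics. *ACM Trans. Comput. Log.*, 2021.
6. A. Bès. An application of the Feferman-Vaught theorem to automata and logics for words over an infinite alphabet. *LMCS*, 2008.
7. A. Bès. Expansions of MSO by cardinality relations. *LMCS*, 2013.
8. T. Colcombet, L. Daviaud. Approximate comparison of distance automata. *STACS*, 2013.
9. A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
10. L. D'Antoni, M. Veanes. Automata modulo theories. *Commun. ACM*, 2021.
11. L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. arXiv:1612.02647.
12. G. David, S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.
13. J. Dreier, R. Ganian, T. Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056.
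14. S. Feferman, R. Vaught. The first order properties of products of algebraic systems. *Fund. Math.*, 1959.
15. S. Gao, J. Avigad, E. Clarke. Delta-decidability over the reals. *LICS*, 2012.
16. S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.*, 1966.
17. M. Hague, A. Jeż, A. W. Lin. Parikh's theorem made symbolic. *POPL*, 2024. Corrected version: arXiv:2311.03901.
18. L. Herrmann, V. Peth, S. Rudolph. Decidable (ac)counting with Parikh and Muller. arXiv:2305.01962.
19. F. Klaedtke, H. Rueß. Monadic second-order logics with cardinalities. *ICALP*, 2003.
20. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 2003.
21. R. Raya. The complexity of satisfiability checking for symbolic finite automata. arXiv preprint, 2023.
22. N. Robertson, P. Seymour. Graph minors I: Excluding a forest; XX: Wagner's conjecture. *J. Combin. Theory B*, 1983 and 2004.
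23. D. Seese. The structure of the models of decidable monadic theories of graphs. *Ann. Pure Appl. Logic*, 1991.
24. I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 1990.
25. P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.
26. R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
27. B. Trakhtenbrot. The impossibility of an algorithm for the decision problem on finite classes. *Dokl. Akad. Nauk SSSR*, 1950.
28. V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
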